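\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\alg}{\textsf{CANDOR}}

\title{Newton Steps Can Resist Strategic Workers:\\
The Exact Price of Strategyproof Linear Regression}
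\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study least squares regression with $d$ parameters when each of the $n$ labels is reported by a self-interested worker, who wants the model to be accurate at its own data point. Chen, Podimata, Procaccia and Shah \cite{cpps} showed that a deterministic strategyproof mechanism must lose a factor $2$ in squared loss and that $\ell_1$ regression loses at most a factor $n$. They asked whether a more efficient mechanism exists. We settle this question: the optimal factor is exactly $d+1$. It is attained by \alg{} (CAlibrated Newton Directions for hOnest Regression), which minimizes the total norm of the Newton steps proposed by the workers and is group strategyproof. When workers minimize their expected distance to the prediction, a single subsampled Newton step lowers the factor to $2-1/(\lceil d/2\rceil+1)$, which is below $2$ in \emph{every} dimension. We prove that this factor is also exactly optimal. Finally, for workers holding many points each, we give a strategyproof randomized mechanism with factor $d^2+1$, in which every worker sends only its local Newton step. All three mechanisms can be written in terms of the Hessian inverse and gradient product that Ghosh, Maity and Mazumdar \cite{comrade} used against Byzantine workers.
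\end{abstract}

\section{Introduction}
Training data is often collected from parties who will later be affected by the trained model. Stores report demand to a retailer that uses the fitted model to stock them, and users in Federated Learning supply labels for a model that will run on their own devices. In such systems a \emph{center} fits one model to the reports of many \emph{workers}. A worker need not be faulty or malicious in order to lie. It is enough that a lie moves the model towards its own data.

The center therefore has two goals. First, honest reporting should be in the interest of every worker, whatever the others do. A rule with this property is called \emph{strategyproof}. Second, the model should fit well. A rule is \emph{$c$-efficient} if its squared loss is always within a factor $c$ of the minimum. Least squares is $1$-efficient, but a worker can pull the prediction at its point all the way to its label by exaggerating.

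The first goal can be met without payments. Dekel, Fischer and Procaccia \cite{dfp} proved that $\ell_1$ regression is group strategyproof, and Chen et al.\ \cite{cpps} found several further families of such mechanisms. The cost in efficiency has remained unknown. Chen et al.\ proved that no deterministic strategyproof mechanism is $(2-\epsilon)$-efficient, observed that $\ell_1$ regression is $n$-efficient, and asked whether any strategyproof mechanism does better. To the best of our knowledge, the gap between $2$ and $n$ has stayed open, even for fitting a line in the plane.

We close this gap with mechanisms that share features with the distributed Newton method \textsf{COMRADE} of Ghosh, Maity and Mazumdar \cite{comrade}. There, a worker is represented by one vector, the product of the inverse Hessian and the gradient of its random subsample. On average this vector behaves like the global Newton step. Its \emph{norm} measures how far the worker is trying to move the model, and the center defends itself by discarding the longest vectors. That work does not consider incentives, and discarding does not provide them, since a worker can exaggerate while staying below the threshold. We show that both ingredients, the norm of a Newton step and the subsampled Newton step, nevertheless also appear in optimal strategyproof mechanisms.

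\paragraph{Our Contributions:}
Let $d$ be the number of parameters, counting the intercept if there is one, and define
\[
c_d = 2-\frac{1}{\lceil d/2\rceil+1}.
\]
We determine the best worst-case efficiency for every $d\ge1$.
\begin{center}
\begin{tabular}{lcc}
\toprule
Incentive requirement & Optimal factor & Theorems\\
\midrule
Deterministic, strategyproof or group strategyproof & $d+1$ & \ref{thm:det}, \ref{thm:lower}\\
Randomized, universally strategyproof & $d+1$ & \ref{thm:det}, \ref{thm:lower}\\
Strategyproof in expectation, squared cost & $d+1$ & \ref{thm:det}, \ref{thm:lower}\\
Strategyproof in expectation, distance cost & $c_d$ & \ref{thm:rand}, \ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{center}
For a line in the plane the two factors are $3$ and $3/2$. The upper bounds hold for all features and labels, and for any number of workers. The lower bounds hold for all mechanisms, with no continuity, anonymity or equivariance assumption. Theorem~\ref{thm:many} treats workers who hold many points and have arbitrary local Hessians. There we obtain the factor $d^2+1$, which we do not know to be optimal for $d\ge 2$.

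The main obstacle for the upper bounds is that a worker must have influence on the model in order to be fitted well, and must still be unable to profit from that influence. The deterministic mechanism gives each worker a pull whose strength is fixed by the norm of its Newton step per unit of residual. The randomized mechanism gives each worker the same average influence as least squares, but spends half of it on fitting the reported label exactly, which punishes any lie. For the lower bounds, we average the incentive constraints over a large grid of label vectors. This reduces an arbitrary mechanism to a recursion in one variable.

\paragraph{Related Work:}
\textit{Strategyproof Regression:} The problem goes back to Perote and Perote-Pe\~na \cite{perote} and to \cite{dfp}. Weighted $\ell_1$ regression with fixed weights is already known to be group strategyproof \cite{cpps}. The new parts of Theorem~\ref{thm:det} are the choice of weights and the efficiency bound. Fitting a constant is the same as facility location on a line, for which Feldman and Wilf \cite{fw} proved the tight factors $2$ and $3/2$. Our mechanisms reduce to theirs in that case. Hossain and Shah \cite{hs} analyze equilibria of manipulable regression rules, and \cite{cdp,cil} use payments. For workers with many points and the absolute loss, \cite{dfp} gives a $3$-efficient mechanism for one-parameter models.

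\textit{Subsampled Newton Methods:} GIANT \cite{giant} and \textsf{COMRADE} \cite{comrade} average Newton directions built from uniform samples and rely on incoherence of the data. Incentive constraints must hold exactly, so we sample by determinants instead \cite{drvw,dm,mdk}. The minor identities that we use are standard in that literature. Derezi\'nski and Warmuth \cite{dw} proved that interpolating $d$ volume-sampled points loses a factor at most $d+1$ in expectation. They do not discuss incentives, but their rule is easily seen to be universally strategyproof. Theorem~\ref{thm:det} reaches the same factor deterministically.

\paragraph{Organization:} Section~\ref{sec:form} defines the model. Sections~\ref{sec:det} and~\ref{sec:rand} present the deterministic and the randomized mechanism, and Section~\ref{sec:lower} shows that both are optimal. Section~\ref{sec:many} allows many points per worker. All proofs are in the appendices.

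\paragraph{Notation:} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|\bv\|_{\bH}=(\bv^\top\bH\bv)^{1/2}$, and $\dagger$ for the pseudo-inverse. The standard basis vectors are $\be_i$. For an index set $S$, the matrix $\bX_S$ consists of the rows of $\bX$ in $S$, while $\bP_S$ is the principal submatrix of a square matrix $\bP$. An empty determinant equals $1$, and $\binom{a}{b}=0$ unless $0\le b\le a$.

\section{Problem Formulation}\label{sec:form}
Worker $i\in[n]$ has a public feature vector $\x_i\in\R^d$ and a private label $y_i\in\R$. The matrix $\bX\in\R^{n\times d}$ with rows $\x_i^\top$ has rank $d$; otherwise we drop redundant columns. The model of \cite{cpps}, with $D$ features and an intercept, is the case where $d=D+1$ and one column of $\bX$ is all ones. The objective is
\[
f_{\y}(\w)=\sum_{i=1}^n(\x_i^\top\w-y_i)^2 .
\]
Let $\w^*$ be its minimizer and $\br=\y-\bX\w^*$. Up to a factor $2$, the Hessian and the gradient of worker $i$ are
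\[
\bH=\bX^\top\bX,\qquad \g_i(\w)=(\x_i^\top\w-y_i)\,\x_i .
\]
The matrix $\bP=\bX\bH^{-1}\bX^\top$ is an orthogonal projection of rank $d$. Its diagonal entries $\ell_i$ are the \emph{leverage scores}, and they sum to $d$. Since $\bP\br=0$,
\begin{equation}\label{eq:pyth}
f_{\y}(\w)=\|\br\|^2+\|\bX(\w-\w^*)\|^2 .
\end{equation}

A \emph{mechanism} $M$ maps reported labels to a possibly random model in $\R^d$. It may depend on $\bX$, and it makes no payments.

\begin{definition}[Efficiency]
$M$ is $c$-efficient if $\E f_{\y}(M(\y))\le c\,\min_{\w}f_{\y}(\w)$ for all $\y\in\R^n$.
\end{definition}

Worker $i$ cares about its own prediction $\x_i^\top\w$. Its preference is \emph{single-peaked} at $y_i$: it strictly prefers $u$ to $u'$ whenever $y_i\le u<u'$ or $u'<u\le y_i$.

\begin{definition}[Strategyproofness]
A deterministic mechanism is \emph{strategyproof} if, for all single-peaked preferences and all reports of the others, no worker can obtain a strictly preferred prediction by lying. It is \emph{group strategyproof} if no coalition can lie so that one member gains and no member loses. A randomized mechanism is \emph{universally strategyproof} if it is a fixed distribution over deterministic strategyproof mechanisms. It is \emph{strategyproof in expectation} for a cost $\varphi$ if
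\[
\E\,\varphi(\x_i^\top M(\y)-y_i)\le \E\,\varphi(\x_i^\top M(\y')-y_i)
\]
whenever $\y$ and $\y'$ differ only in coordinate $i$.
\end{definition}

We consider the \emph{squared cost} $\varphi(t)=t^2$ and the \emph{distance cost} $\varphi(t)=|t|$. The latter is the usual choice in facility location \cite{fw}. Both are single-peaked, so a deterministic or universally strategyproof mechanism is strategyproof in expectation for both.

\section{\alg{} Can Resist Strategic Workers}\label{sec:det}
At a candidate model $\w$, the Newton step proposed by worker $i$ is $\hat\p_i(\w)=\bH^{-1}\g_i(\w)$. Because the features are public, we can use the exact Hessian here in place of the local one in \cite{comrade}. The norm of the step is
\[
\|\hat\p_i(\w)\|_{\bH}=\sqrt{\ell_i}\;|\x_i^\top\w-y_i| .
\]
\alg{} selects the model at which these norms have the smallest sum. A report then decides the direction in which a worker pulls, but has no effect on how hard it pulls. The computation is a linear program followed by a convex quadratic program.

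\begin{algorithm}[h]
\caption{CAlibrated Newton Directions for hOnest Regression (\alg)}\label{alg:det}
\begin{algorithmic}[1]
\STATE \underline{Worker $i$:} reports $y_i$.
\STATE \underline{Center:} finds the set $\mathcal W$ of minimizers of $\Phi_{\y}(\w)=\sum_{i=1}^n\|\hat\p_i(\w)\|_{\bH}$.
\STATE \underline{Center:} returns the unique $\hat\w\in\mathcal W$ with the smallest $\|\hat\w\|_{\bH}$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantee}
\begin{theorem}\label{thm:det}
For every $\bX$ of rank $d$, Algorithm~\ref{alg:det} is group strategyproof, and for every $\y\in\R^n$ its output satisfies
\[
f_{\y}(\hat\w)\le(d+1)\,f_{\y}(\w^*).
\]
\end{theorem}

\begin{remark}
The weights are essential, even for $d=1$. Let $n\ge4$, and place $n-1$ workers at $(x,y)=(1,1)$ and one at $(n-2,0)$. Unweighted $\ell_1$ regression returns $w=1$ and loses a factor $1+(n-2)^2/(n-1)>n-2$. Algorithm~\ref{alg:det} returns $w=0$ and loses a factor $1+(n-1)/(n-2)^2$.
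\end{remark}

\begin{remark}
Robust regression usually gives points of high leverage \emph{less} weight, since they may be corrupted. Here they receive more. Workers have no reason to lie, and overruling a point of high leverage is what makes the squared loss large.
\end{remark}

\section{\alg{} Can Be Efficient in Every Dimension}\label{sec:rand}
We now remove the growth in $d$ for workers with the distance cost. Replacing $\bX$ by $\bX\bH^{-1/2}$ changes neither $\bP$ nor the set of possible predictions, so assume $\bH=\bI$. The center starts from the least squares solution and takes one Newton step on a random subsample $S$. As in \cite{comrade}, the Hessian and the gradient come from the same subsample. We take $|S|$ near $d/2$, so the step uses a pseudo-inverse, a variant that \cite{comrade} mentions for small samples.

\begin{algorithm}[h]
\caption{Randomized \alg}\label{alg:rand}
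\begin{algorithmic}[1]
\STATE \underline{Worker $i$:} reports $y_i$.
\STATE \underline{Center:} sets $k=\lfloor d/2\rfloor$ or $k=\lceil d/2\rceil$ by a fair coin, and draws $S\subseteq[n]$ with $|S|=k$ and probability $\det(\bP_S)/\binom dk$.
\STATE \underline{Center:} computes $\w^*$, $\bH_S=\sum_{i\in S}\x_i\x_i^\top$ and $\g_S=\sum_{i\in S}\g_i(\w^*)$.
\STATE \underline{Center:} returns $\hat\w=\w^*-\bH_S^\dagger\g_S$.
\end{algorithmic}
\end{algorithm}

The set $S$ can be drawn in polynomial time \cite{kt}. The step fits the reports in $S$ exactly. Worker $i$ lies in $S$ with probability $\ell_i/2$, so a lie of size $t$ costs it $\ell_i|t|/2$ in expectation on this event. We show that it can recover at most $\ell_i|t|/2$ on the complementary event.

\begin{theorem}\label{thm:rand}
For every $\bX$ of rank $d$, Algorithm~\ref{alg:rand} is strategyproof in expectation for the distance cost, and for every $\y\in\R^n$,
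\[
\E f_{\y}(\hat\w)\le\Big(2-\frac1{\lceil d/2\rceil+1}\Big)f_{\y}(\w^*).
\]
\end{theorem}

The same idea handles a regularized objective.

\begin{proposition}\label{prop:ridge}
Let $\lambda>0$ and let $\bX$ be arbitrary. Redefine $\bH=\bX^\top\bX+\lambda\bI$, $\bP=\bX\bH^{-1}\bX^\top$, $\w^*=\bH^{-1}\bX^\top\y$ and $\br=\y-\bX\w^*$. Draw $S$ among all subsets of $[n]$ with probability proportional to $\det\bP_S$, and return $\w^*+\bH^{-1}\bX_S^\top\bP_S^{-1}\br_S$. This mechanism is strategyproof in expectation for the distance cost, and is $2$-efficient for the objective $f_{\y}(\w)+\lambda\|\w\|^2$.
\end{proposition}

\begin{remark}
The matrix $\bP$ in Proposition~\ref{prop:ridge} depends only on $\bX\bX^\top$. Hence the factor $2$ also holds for kernel ridge regression with any kernel.
\end{remark}

\section{No Mechanism Can Do Better}\label{sec:lower}
Both factors are optimal for every $d$. The hard design has an intercept, so it belongs to the model of \cite{cpps}. Set $n_d=d+1$ for odd $d$ and $n_d=d+4$ for even $d$.

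\begin{theorem}\label{thm:lower}
For every $d\ge1$ and every positive multiple $n$ of $n_d$, there is a matrix $\bX\in\R^{n\times d}$ of rank $d$, with an all-ones column, on which every $c$-efficient mechanism $M$ satisfies the following.
\begin{enumerate}
\item[(a)] If $M$ is strategyproof in expectation for the squared cost, then $c\ge d+1$. In particular, this holds if $M$ is deterministic and strategyproof, or universally strategyproof.
\item[(b)] If $M$ is strategyproof in expectation for the distance cost, then $c\ge c_d$.
\end{enumerate}
\end{theorem}

\begin{remark}
The design has $d+1$ groups of workers whose predictions obey one linear relation. The groups must therefore share a fixed total residual, much as in Sprumont's division problem \cite{sprumont}. Least squares shares it equally. Part (a) says that a mechanism must sometimes do as badly as placing it all on one group. Part (b) says that it must sometimes do as badly as placing it on about half of the groups.
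\end{remark}

\section{\alg{} Can Resist Workers with Many Data Points}\label{sec:many}
We finally turn to the data layout of \cite{comrade,dfp}. There are $m$ workers. Worker $i$ has public features $\bX_i\in\R^{s_i\times d}$, private labels $\y_i\in\R^{s_i}$ and cost $\|\bX_i\w-\y_i\|^2$. The objective $f_{\y}$ is the sum of these costs, and strategyproofness refers to them. The local Hessians $\bH_i=\bX_i^\top\bX_i$ may be singular and very different from each other. As before, we normalize so that $\sum_i\bH_i=\bI$.

Each worker sends the message it would send in \textsf{COMRADE}, namely its local Newton step from the origin. The center combines the messages with matrix weights in place of a plain average. For a tuple $\iota=(i_1,\dots,i_d)\in[m]^d$, with repetitions allowed, define
\begin{equation}\label{eq:vol}
V(\iota)=\max_{\|\z_1\|,\dots,\|\z_d\|\le1}\det\big[\bX_{i_1}^\top\z_1,\dots,\bX_{i_d}^\top\z_d\big]^2 ,
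\end{equation}
and fix one maximizer for each $\iota$. Some $V(\iota)$ is positive, because the features span $\R^d$.

\begin{algorithm}[h]
\caption{\alg{} with many points per worker}\label{alg:many}
\begin{algorithmic}[1]
\STATE \underline{Worker $i$:} sends $\hat\p_i=\bH_i^\dagger\g_i$, where $\g_i=-\bX_i^\top\y_i$.
\STATE \underline{Center:} draws $\iota$ with probability proportional to $V(\iota)$, and sets $\ba_k=\bX_{i_k}^\top\z_k$ using the maximizer in \eqref{eq:vol}.
\STATE \underline{Center:} returns the solution $\hat\w$ of $\ba_k^\top(\hat\w+\hat\p_{i_k})=0$, $k\in[d]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:many}
Algorithm~\ref{alg:many} is universally strategyproof and $(d^2+1)$-efficient.
\end{theorem}

\begin{remark}
The factor does not depend on $m$, on the $s_i$, or on the conditioning of the local Hessians. Theorem~\ref{thm:lower}(a) gives the lower bound $d+1$ in this model too, so a gap remains for $d\ge2$. We also make no claim that Algorithm~\ref{alg:many} runs in polynomial time.
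\end{remark}

\begin{remark}
Maximizing a determinant is the classical construction of Auerbach bases and barycentric spanners \cite{ak}. The resulting stationarity condition also appears in joint diagonalization \cite{yeredor}. Here it ensures that a worker can move the model only in directions along which its cost is already minimal.
\end{remark}

\section{Conclusion and Future Work}
Strategyproof linear regression costs exactly a factor $d+1$ in squared loss. If workers minimize expected distance, randomization lowers the cost to exactly $2-1/(\lceil d/2\rceil+1)$. For workers with many points, it remains to close the gap between $d+1$ and $d^2+1$, and to find a polynomial time mechanism. It would also be interesting to tolerate Byzantine and strategic workers at the same time.

\begin{thebibliography}{99}\small
\bibitem{ak} B. Awerbuch and R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. \emph{STOC}, 2004.
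\bibitem{cdp} Y. Cai, C. Daskalakis and C. Papadimitriou. Optimum statistical estimation with strategic data sources. \emph{COLT}, 2015.
\bibitem{cpps} Y. Chen, C. Podimata, A. D. Procaccia and N. Shah. Strategyproof linear regression in high dimensions. \emph{EC}, 2018.
\bibitem{cil} R. Cummings, S. Ioannidis and K. Ligett. Truthful linear regression. \emph{COLT}, 2015.
\bibitem{dfp} O. Dekel, F. Fischer and A. D. Procaccia. Incentive compatible regression learning. \emph{Journal of Computer and System Sciences}, 76(8), 2010.
\bibitem{dm} M. Derezi\'nski and M. W. Mahoney. Distributed estimation of the inverse Hessian by determinantal averaging. \emph{NeurIPS}, 2019.
\bibitem{dw} M. Derezi\'nski and M. K. Warmuth. Unbiased estimates for linear regression via volume sampling. \emph{NeurIPS}, 2017.
\bibitem{drvw} A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{SODA}, 2006.
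\bibitem{fw} M. Feldman and Y. Wilf. Strategyproof facility location and the least squares objective. \emph{EC}, 2013.
\bibitem{comrade} A. Ghosh, R. K. Maity and A. Mazumdar. Distributed Newton can communicate less and resist Byzantine workers. \emph{NeurIPS}, 2020. arXiv:2006.08737.
\bibitem{hs} S. Hossain and N. Shah. The effect of strategic noise in linear regression. \emph{AAMAS}, 2020.
\bibitem{kt} A. Kulesza and B. Taskar. $k$-DPPs: fixed-size determinantal point processes. \emph{ICML}, 2011.
\bibitem{lswz} P. Lu, X. Sun, Y. Wang and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. \emph{EC}, 2010.
\bibitem{mdk} M. Mutn\'y, M. Derezi\'nski and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. \emph{AISTATS}, 2020.
\bibitem{perote} J. Perote and J. Perote-Pe\~na. Strategy-proof estimators for simple regression. \emph{Mathematical Social Sciences}, 47(2), 2004.
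\bibitem{sprumont} Y. Sprumont. The division problem with single-peaked preferences: a characterization of the uniform allocation rule. \emph{Econometrica}, 59(2), 1991.
\bibitem{giant} S. Wang, F. Roosta-Khorasani, P. Xu and M. W. Mahoney. GIANT: globally improved approximate Newton method for distributed optimization. \emph{NeurIPS}, 2018.
\bibitem{yeredor} A. Yeredor. On hybrid exact-approximate joint diagonalization. \emph{CAMSAP}, 2009.
\end{thebibliography}

\begin{center}{\Large\textbf{Appendix}}\end{center}

\section*{Appendix A: Analysis of Section~\ref{sec:det}}
We have $\ell_i>0$ exactly when $\x_i\ne0$, and these vectors span $\R^d$. So $\Phi_{\y}$ is coercive, the set $\mathcal W$ is nonempty, compact and convex, and $\hat\w$ is well defined. The first lemma is essentially known \cite{dfp,cpps}. We include a short proof for completeness.

\begin{lemma}\label{lem:gsp}
Let $\y$ and $\y'$ agree outside a set $C$, and let $\bu=\bX\hat\w(\y)$ and $\bu'=\bX\hat\w(\y')$. If $\bu\ne\bu'$, then some $i\in C$ has $y_i\le u_i<u_i'$ or $u_i'<u_i\le y_i$.
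\end{lemma}

\begin{proof}
Suppose that no such $i$ exists. Put $\delta=\bu'-\bu$, and define the convex piecewise linear functions
\[
\phi(t)=\sum_i\sqrt{\ell_i}\,|u_i+t\delta_i-y_i|,\qquad
\psi(t)=\sum_i\sqrt{\ell_i}\,|u_i+t\delta_i-y_i'| .
\]
They are minimized at $t=0$ and $t=1$, respectively.

For $i\in C$ with $\delta_i\ne0$, our supposition says that $(y_i-u_i)\delta_i>0$. Hence $|u_i+t\delta_i-y_i|$ has right derivative $-|\delta_i|$ at $0$, which is the least value possible for any label. The terms with $i\notin C$ are the same in $\phi$ and $\psi$. Therefore
\[
\psi'(0+)\ge\phi'(0+)\ge0 .
\]
Since $\psi$ is convex and minimized at $1$, it is constant on $[0,1]$. This forces $\phi'(0+)=0$, so $\phi$ is constant on some interval $[0,\epsilon]$ with $\epsilon>0$.

The tie-breaking rule at $\y$ now shows that the strictly convex function $t\mapsto\|\bu+t\delta\|^2$ has nonnegative derivative at $0$. Thus $\|\bu'\|>\|\bu\|$. As $\psi(0)=\psi(1)$, this contradicts the tie-breaking rule at $\y'$.
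\end{proof}

\begin{lemma}\label{lem:eff}
Every minimizer $\hat\w$ of $\Phi_{\y}$ satisfies $\|\bX(\hat\w-\w^*)\|^2\le d\,\|\br\|^2$.
\end{lemma}

\begin{proof}
Let $\z=\bX(\hat\w-\w^*)$. We may assume $\z\ne0$, and by scaling $\y$ and $\hat\w$ together, that $\|\z\|=1$. Since $\bP\z=\z$,
\begin{equation}\label{eq:lev}
|z_i|=|\langle\bP\be_i,\z\rangle|\le\sqrt{\ell_i}.
\end{equation}
Define
\[
B=\{i: z_i\neq0,\ r_i/z_i\ge1\},\qquad p=\sum_{i\in B}z_i^2 .
\]
The function $t\mapsto\Phi_{\y}(\w^*+t(\hat\w-\w^*))=\sum_i\sqrt{\ell_i}\,|tz_i-r_i|$ is minimized at $t=1$, so its left derivative there is nonpositive. Term $i$ has left derivative $-\sqrt{\ell_i}|z_i|$ if $i\in B$, and $\sqrt{\ell_i}|z_i|$ otherwise. Together with \eqref{eq:lev} and Cauchy--Schwarz, this gives
\[
1-p\le\sum_{i\notin B}\sqrt{\ell_i}\,|z_i|\le\sum_{i\in B}\sqrt{\ell_i}\,|z_i|
\le\Big(p\sum_{i\in B}\ell_i\Big)^{1/2}.
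\]
By \eqref{eq:lev} again, $\sum_{i\in B}\ell_i=d-\sum_{i\notin B}\ell_i\le d-(1-p)$. So $(1-p)^2\le p(d-1+p)$, which simplifies to
\[
p\ge\frac1{d+1}.
\]

Let $\z^B$ agree with $\z$ on $B$ and vanish elsewhere. Then $\|\z^B-p\z\|^2=p(1-p)$. Using the definition of $B$ and $\langle\br,\z\rangle=0$,
\[
p\le\sum_{i\in B}r_iz_i=\langle\br,\z^B-p\z\rangle\le\|\br\|\sqrt{p(1-p)} .
\]
Hence $p<1$ and $\|\br\|^2\ge p/(1-p)\ge1/d$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:det}}
\begin{proof}
By Lemma~\ref{lem:gsp}, a coalition that changes any prediction makes one of its own members strictly worse off. This gives group strategyproofness. Efficiency follows from Lemma~\ref{lem:eff} and \eqref{eq:pyth}.
\end{proof}

\section*{Appendix B: Analysis of Section~\ref{sec:rand}}
Only sets with $\det\bP_S>0$ are drawn. For these, $\bX_S$ has independent rows, and with $\bH=\bI$ we have $-\bH_S^\dagger\g_S=\bX_S^\top\bP_S^{-1}\br_S$. Write $\bP_{\cdot,S}$ for the columns of $\bP$ in $S$. In both Algorithm~\ref{alg:rand} and Proposition~\ref{prop:ridge}, it follows that
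\begin{equation}\label{eq:pred}
\bX\hat\w=\bP\y+\bP_{\cdot,S}\,\bP_S^{-1}(\y-\bP\y)_S,\qquad
\|\hat\w-\w^*\|_{\bH}^2=\br_S^\top\bP_S^{-1}\br_S .
\end{equation}
When $\det\bP_S>0$, the matrix determinant lemma gives
\begin{equation}\label{eq:mdl}
\det(\bP_S)\;\br_S^\top\bP_S^{-1}\br_S=\det(\bP+\br\br^\top)_S-\det\bP_S .
\end{equation}
When $\det\bP_S=0$, the right side of \eqref{eq:mdl} is still nonnegative.

\begin{lemma}\label{lem:lie}
Suppose that the predictions are given by \eqref{eq:pred}, that the law of $S$ does not depend on $\y$, and that for every $i$,
\begin{equation}\label{eq:balance}
\E\Big[\mathbf 1\{i\notin S\}\,\frac{\det\bP_{S\cup\{i\}}}{\det\bP_S}\Big]\le\Pr(i\in S).
\end{equation}
Then the mechanism is strategyproof in expectation for the distance cost.
\end{lemma}

\begin{proof}
Fix $S$ and the other reports, and let worker $i$ report $y_i+t$ in place of $y_i$. If $i\in S$, its prediction equals its report, so its cost rises from $0$ to $|t|$. If $i\notin S$, its prediction is affine in $t$ with slope
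\[
P_{ii}-\bP_{i,S}\bP_S^{-1}\bP_{S,i}=\frac{\det\bP_{S\cup\{i\}}}{\det\bP_S}\ge0 ,
\]
so its cost falls by at most $|t|$ times this slope. By \eqref{eq:balance}, the expected change in cost is nonnegative.
\end{proof}

\begin{lemma}\label{lem:minors}
Let $\bP$ be an orthogonal projection of rank $d$ with diagonal $(\ell_i)$, and let $\bP\br=0$. For all $k\ge0$ and $i\in[n]$,
\begin{gather*}
\sum_{|S|=k}\det\bP_S=\binom dk,\qquad
\sum_{|S|=k,\ i\in S}\det\bP_S=\ell_i\binom{d-1}{k-1},\\
\sum_{|S|=k}\det(\bP+\br\br^\top)_S=\binom dk+\|\br\|^2\binom d{k-1}.
\end{gather*}
\end{lemma}

\begin{proof}
The principal minors of order $k$ sum to the $k$-th elementary symmetric polynomial of the eigenvalues. This gives the first identity. It also gives the third, since for $\br\neq 0$ adding $\br\br^\top$ turns one zero eigenvalue of $\bP$ into $\|\br\|^2$.

The second identity is trivial if $\ell_i=0$, because row $i$ of $\bP$ then vanishes. Otherwise $\bP'=\bP-\bP\be_i\be_i^\top\bP/\ell_i$ is an orthogonal projection of rank $d-1$ whose $i$-th row vanishes. By the Schur complement formula, $\det\bP_{T\cup\{i\}}=\ell_i\det\bP'_T$ for $i\notin T$. Now apply the first identity to $\bP'$.
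\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:rand}}
\begin{proof}
Condition on $k$. By Lemma~\ref{lem:minors}, the right side of \eqref{eq:balance} equals $\ell_i\binom{d-1}{k-1}/\binom dk=\ell_ik/d$. Since $\det\bP_S=0$ implies $\det\bP_{S\cup\{i\}}=0$, the left side equals
\[
\binom dk^{-1}\sum_{|S'|=k+1,\ i\in S'}\det\bP_{S'}=\ell_i\binom{d-1}{k}\Big/\binom dk=\ell_i\,\frac{d-k}{d}.
\]
As $\E k=d/2$, both sides average to $\ell_i/2$, and Lemma~\ref{lem:lie} applies.

For efficiency, sum \eqref{eq:mdl} over $S$ and use Lemma~\ref{lem:minors} to get
\[
\E\big[\br_S^\top\bP_S^{-1}\br_S\mid k\big]\le\|\br\|^2\binom d{k-1}\Big/\binom dk=\frac{k}{d-k+1}\|\br\|^2 .
\]
By \eqref{eq:pyth} and \eqref{eq:pred}, $\E[f_{\y}(\hat\w)\mid k]\le\frac{d+1}{d-k+1}\|\br\|^2$. Let $h=\lceil d/2\rceil$. If $d=2h$, then $k=h$ and the factor is $\frac{2h+1}{h+1}=c_d$. If $d=2h-1$, then $k$ is uniform on $\{h-1,h\}$ and the factor is $\frac12\big(\frac{2h}{h+1}+2\big)=c_d$.
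\end{proof}

\noindent\textbf{Proof of Proposition~\ref{prop:ridge}}
\begin{proof}
The matrix $\bP$ is positive semidefinite, and $S$ has probability $\det\bP_S/\det(\bI+\bP)$. Both sides of \eqref{eq:balance} equal $\sum_{S'\ni i}\det\bP_{S'}/\det(\bI+\bP)$, so Lemma~\ref{lem:lie} applies. By \eqref{eq:pred} and \eqref{eq:mdl}, the expected excess of the objective over its minimum is
\[
\E\,\br_S^\top\bP_S^{-1}\br_S\le\frac{\det(\bI+\bP+\br\br^\top)}{\det(\bI+\bP)}-1=\br^\top(\bI+\bP)^{-1}\br\le\|\br\|^2 .
\]
The minimum itself is $\|\br\|^2+\lambda\|\w^*\|^2\ge\|\br\|^2$.
\end{proof}

\section*{Appendix C: Analysis of Section~\ref{sec:lower}}
\textbf{The design.} Let $N=d+1$ and $n=\nu n_d$. Define $\sigma\in\mathbb Z^N$ by
\[
\sigma=(1,-1,\dots,1,-1)\ \text{ for even }N,\qquad
\sigma=(2,-1,-1,\,1,-1,\dots,1,-1)\ \text{ for odd }N .
\]
Then $\sum_j\sigma_j=0$ and $\|\sigma\|^2=n_d$. Take an $N\times d$ matrix whose columns form a basis of $\sigma^\perp$ and include the all-ones vector. Obtain $\bX$ by repeating its $j$-th row $\nu\sigma_j^2$ times. We call these copies \emph{group} $j$.

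Throughout this appendix, $\varphi$ is the squared or the distance cost. The mechanism $M$ is $c$-efficient on $\bX$ with $c<\infty$, and is strategyproof in expectation for $\varphi$.

For $\bu\in\R^N$, let every worker in group $j$ report $u_j/\sigma_j$, and let $\hat y_j$ be the random prediction for that group. Define the random vector $\rho(\bu)\in\R^N$ by
\[
\rho_j(\bu)=u_j-\sigma_j\hat y_j .
\]

\begin{lemma}\label{lem:reduce}
For all $\bu\in\R^N$ and $j\in[N]$, with $b=\sum_lu_l$,
\[
\sum_l\rho_l(\bu)=b,\qquad
\E\|\rho(\bu)\|^2\le\frac{c\,b^2}{N},\qquad
\E\,\varphi(\rho_j(\bu))\le\E\,\varphi(\rho_j(\bu+\be_j)-1).
\]
\end{lemma}

\begin{proof}
The possible vectors $(\hat y_j)$ are exactly those in $\sigma^\perp$. So the possible vectors $\rho$ are exactly those with sum $b$. The loss is
\[
\sum_j\nu\sigma_j^2(u_j/\sigma_j-\hat y_j)^2=\nu\|\rho\|^2,
\]
and its minimum is $\nu b^2/N$. This proves the first two claims.

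For the third, let the members of group $j$ switch their reports from $u_j/\sigma_j$ to $(u_j+1)/\sigma_j$ one at a time, as in \cite{lswz}. Each switch is a unilateral lie by a worker whose true label is $u_j/\sigma_j$. Hence $\E\varphi(\hat y_j-u_j/\sigma_j)$ never decreases. Since $\varphi$ is even and homogeneous, neither does $\E\varphi(u_j-\sigma_j\hat y_j)$. The initial and final values of this quantity are the two sides of the claim.
\end{proof}

The constraints for different groups involve different profiles $\bu+\be_j$. Averaging over a large grid makes these profiles almost identically distributed, so that the constraints can be added.

\begin{lemma}\label{lem:avg}
For every integer $T\ge1$ and every $\eta>0$, there are random vectors $\bR_0,\dots,\bR_T\in\R^N$ with $\sum_jR_{b,j}=b$ and $\E\|\bR_b\|^2\le cb^2/N$, such that
\begin{equation}\label{eq:rec}
\E\sum_j\varphi(R_{b-1,j})\le\E\sum_j\varphi(R_{b,j}-1)+\eta\qquad(1\le b\le T).
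\end{equation}
\end{lemma}

\begin{proof}
Let $z_1,\dots,z_{N-1}$ be independent and uniform on $\{1,\dots,L\}$, and let $z_N=-\sum_{j<N}z_j$. Put $\bR_b=\rho(\z+b\be_N)$. The first two properties follow from Lemma~\ref{lem:reduce}.

For a fixed integer vector $\z'$ with sum zero, let $F_{b,j}(\z')=\E\varphi(\rho_j(\z'+b\be_N)-1)$. Since $\varphi(t-1)\le2t^2+2$, we have $0\le F_{b,j}\le2cT^2+2$. Lemma~\ref{lem:reduce}, applied with $\bu=\z+(b-1)\be_N$, gives
\[
\E\varphi(R_{b-1,j})\le\E F_{b,j}(\z+\be_j-\be_N).
\]
The laws of $\z+\be_j-\be_N$ and $\z$ are within total variation distance $1/L$. So the right side is at most
\[
\E F_{b,j}(\z)+\frac{2cT^2+2}{L}=\E\varphi(R_{b,j}-1)+\frac{2cT^2+2}{L}.
\]
Sum over $j$ and take $L\ge N(2cT^2+2)/\eta$.
\end{proof}

\begin{lemma}\label{lem:chord}
Let $h\ge1$ and $1\le K\le2h+1$ be integers, and let $Q\ge1$. Then
\[
\frac{Q^2}{K}\ge\frac{2h+Q-K}{h(h+1)} .
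\]
\end{lemma}

\begin{proof}
Since $K$ is an integer, $(K-h)(K-h-1)\ge0$. This rearranges to $\frac1K\ge\frac{2h+1-K}{h(h+1)}$. Since $K\le2h(h+1)$, we also have $\frac{Q^2-1}{K}\ge\frac{2(Q-1)}K\ge\frac{Q-1}{h(h+1)}$. Add the two inequalities.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
(a) Apply Lemma~\ref{lem:avg} with $\varphi(t)=t^2$ and $\eta=1$. Expanding the square in \eqref{eq:rec} gives
\[
\E\|\bR_b\|^2-\E\|\bR_{b-1}\|^2\ge2b-N-1 .
\]
Summing over $1\le b\le T$ yields $cT^2/N\ge\E\|\bR_T\|^2\ge T^2-NT$. Letting $T\to\infty$ gives $c\ge N=d+1$.

\smallskip
(b) Fix $\eta\in(0,1)$. Choose integers $T>T_0\ge N/\eta$ with
\begin{equation}\label{eq:harm}
\frac\eta2\sum_{b=T_0+1}^{T}\frac1{b-1}>\sqrt c ,
\end{equation}
and apply Lemma~\ref{lem:avg} with $\varphi(t)=|t|$. For $b\ge1$ define
\[
K_b=\#\{j:R_{b,j}\ge1\},\qquad Q_b=\frac1b\sum_j\max(R_{b,j},0),\qquad q_b=\E Q_b .
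\]
The entries of $\bR_b$ sum to $b$, so $Q_b\ge1$ and $\|\bR_b\|_1=2bQ_b-b$. Moreover, $q_b\le\E\|\bR_b\|_1/b\le\sqrt c$ by Cauchy--Schwarz.

Substituting $|t-1|\le|t|+1-2\cdot\mathbf 1\{t\ge1\}$ in \eqref{eq:rec} gives, for $b\ge2$,
\[
2(b-1)q_{b-1}-(b-1)\le2bq_b-b+N-2\E K_b+\eta .
\]
Equivalently,
\[
\E K_b-q_b\le\frac d2+\frac\eta2+(b-1)(q_b-q_{b-1}).
\]
Some $b\in(T_0,T]$ satisfies $(b-1)(q_b-q_{b-1})\le\eta/2$, for otherwise \eqref{eq:harm} would give $q_T>\sqrt c$. Fix this $b$. Then
\begin{equation}\label{eq:count}
\E[K_b-Q_b]\le d/2+\eta .
\end{equation}

The entries of $\bR_b$ that lie in $(0,1)$ sum to at most $N\le\eta bQ_b$. So the $K_b$ entries that are at least $1$ sum to at least $(1-\eta)bQ_b>0$. Consequently $K_b\ge1$ and
\[
\|\bR_b\|^2\ge(1-\eta)^2b^2Q_b^2/K_b .
\]
Let $h=\lceil d/2\rceil$, so that $K_b\le N\le2h+1$. Lemma~\ref{lem:chord} and \eqref{eq:count} give
\[
\frac cN\ge(1-\eta)^2\,\E\frac{Q_b^2}{K_b}\ge(1-\eta)^2\,\frac{2h-d/2-\eta}{h(h+1)} .
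\]
For both $d=2h$ and $d=2h-1$ we have $N(2h-d/2)=h(2h+1)$. Letting $\eta\to0$ yields $c\ge\frac{2h+1}{h+1}=c_d$.
\end{proof}

\section*{Appendix D: Analysis of Section~\ref{sec:many}}
Fix $\iota$ with $V(\iota)>0$. Then $\ba_1,\dots,\ba_d$ is a basis of $\R^d$. Let $\bv_1,\dots,\bv_d$ be its dual basis, so that $\bv_k^\top\ba_l=\mathbf 1\{k=l\}$ and $\sum_k\bv_k\ba_k^\top=\bI$. The output is the matrix-weighted average
\begin{equation}\label{eq:out}
\hat\w=-\sum_{k=1}^d\bv_k\ba_k^\top\hat\p_{i_k}.
\end{equation}
Write $\iota^{k\to j}$ for the tuple obtained by replacing $i_k$ with $j$.

\begin{lemma}\label{lem:exch}
For every $k\in[d]$, we have $\z_k=\bX_{i_k}\bv_k$ and
\[
V(\iota)\,\|\bv_k\|^2\le\sum_{j=1}^mV(\iota^{k\to j}).
\]
\end{lemma}

\begin{proof}
Replacing the column $\ba_k$ with a vector $\ba$ multiplies the determinant by $\bv_k^\top\ba$. Take $\ba=\bX_j^\top\z$ and maximize over $\|\z\|\le1$ to get
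\begin{equation}\label{eq:swap}
V(\iota)\,\|\bX_j\bv_k\|^2\le V(\iota^{k\to j}).
\end{equation}
Summing over $j$ gives the second claim, because $\sum_j\bH_j=\bI$.

For $j=i_k$, inequality \eqref{eq:swap} says that $\|\bX_{i_k}\bv_k\|\le1$. We also have $\|\z_k\|\le1$ and $\z_k^\top\bX_{i_k}\bv_k=\ba_k^\top\bv_k=1$. Equality in Cauchy--Schwarz gives the first claim.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:many}}
\begin{proof}
The law of $\iota$ does not depend on the messages, so for strategyproofness we may fix $\iota$. Suppose that worker $i$ is honest and that the other messages are arbitrary. For each $k$ with $i_k=i$, Lemma~\ref{lem:exch} gives $\ba_k=\bH_i\bv_k$. Since $\bH_i\bH_i^\dagger\bX_i^\top=\bX_i^\top$, we get
\begin{equation}\label{eq:stat}
0=\ba_k^\top(\hat\w+\hat\p_i)=\bv_k^\top\bX_i^\top(\bX_i\hat\w-\y_i)=\z_k^\top(\bX_i\hat\w-\y_i).
\end{equation}
Thus the gradient of the worker's cost at $\hat\w$ is orthogonal to $\mathcal V_i=\operatorname{span}\{\bv_k:i_k=i\}$. By convexity, $\hat\w$ minimizes that cost on $\hat\w+\mathcal V_i$. By \eqref{eq:out}, every other message of worker $i$ leads to an output in $\hat\w+\mathcal V_i$. So no lie helps.

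For efficiency, let all workers be honest, and put $\br_i=\y_i-\bX_i\w^*$. By \eqref{eq:stat}, $\ba_k^\top(\hat\w-\w^*)=\z_k^\top\br_{i_k}$ for every $k$. Hence
\[
\hat\w-\w^*=\sum_{k}\bv_k\,\z_k^\top\br_{i_k},\qquad
\|\hat\w-\w^*\|^2\le d\sum_k\|\bv_k\|^2\|\br_{i_k}\|^2 .
\]
Let $Z=\sum_\iota V(\iota)$. For each $k$, Lemma~\ref{lem:exch} yields
\[
\E\big[\|\bv_k\|^2\|\br_{i_k}\|^2\big]\le\frac1Z\sum_{\iota\in[m]^d}\sum_{j=1}^mV(\iota^{k\to j})\,\|\br_{i_k}\|^2=\sum_{i=1}^m\|\br_i\|^2=f_{\y}(\w^*).
\]
The middle equality holds because, with $i_k$ fixed, the tuple $\iota^{k\to j}$ runs through $[m]^d$ exactly once as $j$ and the other entries vary. Therefore $\E\|\hat\w-\w^*\|^2\le d^2f_{\y}(\w^*)$, and \eqref{eq:pyth} completes the proof.
\end{proof}

\end{document}
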